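# Tight Approximation Thresholds and Perspective Relaxation Gaps for Logit-Based Multi-Purchase Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In a logit-based multi-purchase (Logit-MP) model, a retailer offers some of $N$ products and customers choose among the resulting bundles. He, Wu and Zhang (2026) proved that the assortment problem is NP-hard to approximate within $N^{1-\epsilon}$, and that their perspective linear program (LP) solves it when the underlying bundle-activation relaxation is integral. We ask for the true approximation threshold, and for the strength of the LP without integrality. **Methodology/results:** For bundles of at most $d\ge2$ products, we raise the hardness to $N^{d-\epsilon}$, prove $N^{d-1-\epsilon}$ for additive revenues, and show that both exponents are optimal. We characterize the worst-case gap of the perspective LP for every relaxation. The best gap attainable with $s$ inequalities is $\Theta((N/\log s)^d)$, or $\Theta((N/\log s)^{d-1})$ for additive revenues, with no complexity assumption. For additively priced pairs across $\kappa$ categories, the McCormick gap and the approximation threshold both equal $\max\{(\kappa+2)/3,\kappa/2\}$. **Managerial implications:** In the worst case, additive pricing is worth one unit of bundle size. For cross-category pairs, the simplest perspective LP already gives the best possible guarantee.

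**Key words:** multi-purchase choice; assortment optimization; perspective formulation; hardness of approximation; extended formulations

## 1. Introduction

When shoppers buy baskets, the value of stocking a product depends on what is stocked with it. Logit-MP models capture this by treating each basket as an alternative in a multinomial logit (MNL) model. They include the Multivariate MNL model (Chen et al. 2022, Jasin et al. 2024) and BundleMVL-K (Tulabandhula et al. 2023).

He, Wu and Zhang (2026), henceforth HWZ, represent these models by hypergraphs and prove two central results. Their Theorem 1 excludes $O(N^{1-\epsilon})$-approximations unless P = NP. Their Theorem 2 shows that an exact and integral description of bundle activation gives an exact LP for the unconstrained problem. The first result has no matching algorithm, and its instances do not have additive revenues. The second gives no LP guarantee for a nonintegral relaxation.

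We strengthen both results to tight form.

1. **Approximation thresholds.** For bundles of size at most $d$, the threshold is $N^{d-o(1)}$ in general and $N^{d-1-o(1)}$ for additive revenues (Theorem 1). For pairs, the setting of the HWZ reduction, the hardness rises from $N^{1-\epsilon}$ to $N^{2-\epsilon}$.

2. **Arbitrary relaxations.** A geometric condition determines the worst-case gap of the perspective LP for every relaxation, with or without assortment constraints (Theorem 2).

3. **Size versus gap.** We determine the best gap attainable with $s$ inequalities, up to a factor depending only on $d$, from polynomial to exponential $s$ (Theorem 3). The lower bound is the main technical result.

4. **Exact constants for pairs.** For additively priced pairs across $\kappa$ categories, we compute the McCormick gap, attain it by rounding, and show that any constant improvement is NP-hard (Theorem 4). With two categories, the guarantee is exactly $3/4$ of the optimum.

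### 1.1. Literature Review

**Multi-Purchase Assortment Optimization.** Tulabandhula et al. (2023) prove NP-hardness for BundleMVL-2 with additive revenues, and the arXiv version of their paper leaves its approximability open. Theorem 1 settles that question. Jasin et al. (2024) give an approximation scheme when interactions depend only on categories.

The work closest to Theorem 4 is Chen et al. (2022). For two categories, they round a half-integral LP solution along price levels to obtain a $0.74$ guarantee. They also exhibit an instance with LP ratio $0.75$ and give a scheme that approaches the unknown worst-case ratio. Under the Exponential Time Hypothesis, they exclude constant factors for general bundle prices and for bundles spanning three categories. We use their rounding framework and generalize their instance. The optimal threshold distribution, the constants for $\kappa\ge3$, and the matching hardness are new. The term $\kappa/2$ parallels Hochbaum's (1983) bound for stable sets in $\kappa$-colored graphs. Converting LP gaps into hardness is in the spirit of Kumar et al. (2011).

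**Strength and Size of Linear Relaxations.** He, Liu and Tawarmalani (2024) show that the perspective transformation preserves convex hulls, including over constrained domains. This essentially covers the gap-one case of Theorem 2. Our treatment of larger gaps adapts the duality between gaps and convex decompositions of Carr and Vempala (2002).

Size lower bounds rest on the factorization method of Yannakakis (1991), extended to approximation by Braun et al. (2015). Braverman and Moitra (2013) and Braun and Pokutta (2013) proved the sharp bound for one shifted unique disjointness matrix. It corresponds to exponent one in Theorem 3, that is, to additive revenues with $d=2$. Higher exponents need a product version of that bound, which we prove as Lemma EC.2. The proof uses Razborov's (1992) random partitions and hypercontractive estimates of a kind familiar in communication complexity (e.g., Raz 1995). Our upper bound uses the partitioning idea of Halldórsson (2000).

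### 1.2. Structure

Section 2 defines the problem and gives its approximation thresholds. Section 3 analyzes perspective relaxations, and Section 4 concludes. The e-companion following the references contains the proofs.

## 2. Problem Formulation

### 2.1. The Choice Model and Its Hypergraph

Let $V=\{1,\dots,N\}$ be the products. Let $E$ be a family of nonempty bundles that includes all singletons. The *rank* of the hypergraph $(V,E)$ is its largest bundle size. Bundle $e$ has attraction $v_e\ge0$ and revenue $r_e\ge0$. Revenues are *additive* if $r_e=\sum_{i\in e}r_i$ for prices $r_i\ge0$.

An assortment $S$ has activation vector $z(S)\in\{0,1\}^E$, where $z_e(S)=1$ exactly when $e\subseteq S$. Its expected revenue is $\Pi(S)=\Pi(z(S))$, where
$$\Pi(z)=\frac{\sum_{e\in E}r_ev_ez_e}{1+\sum_{e\in E}v_ez_e}.$$

Zero attractions and prices are allowed only for convenience. By continuity, worst-case gaps are the same for strictly positive data. In our reductions, exponentially small positive values can replace the zeros, changing each $\Pi(S)$ by an exponentially small amount.

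### 2.2. The Assortment Optimization Problem

Let $\mathcal X$ be a family of feasible assortments with $\emptyset\in\mathcal X$. The retailer solves
$$Z^*=\max_{S\in\mathcal X}\Pi(S).$$
Except in Theorem 2, we take $\mathcal X=2^V$. A $\gamma$-approximation returns $S$ with $\Pi(S)\ge Z^*/\gamma$.

**Theorem 1.** *Fix $d\ge2$ and $\epsilon\in(0,1)$, and consider instances of rank at most $d$. Let $m=d$ for general revenues and $m=d-1$ for additive revenues. In each case, approximation within $N^{m-\epsilon}$ is NP-hard, and an $O((N/\log N)^m)$-approximation can be computed in polynomial time.*

Any positive attractions on all singletons and pairs define a BundleMVL-2 model. That model is therefore NP-hard to approximate within $N^{1-\epsilon}$ under additive revenues.

## 3. Perspective Relaxations

Let $P=\operatorname{conv}\{z(S):S\in\mathcal X\}$. The sublevel sets of $\Pi$ are given by linear inequalities, so $Z^*=\max_P\Pi$.

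A *relaxation* is a polytope $\mathcal R$ with $P\subseteq\mathcal R\subseteq[0,1]^E$. Its *size* is the least number of inequalities in a description $\mathcal R=\{z:\exists w,\ \mathbf Az+\mathbf Bw\le\mathbf b\}$. Its perspective LP is
$$Z_{\mathcal R}=\max\Big\{\sum_er_ev_ey_e:\ y\in\rho\mathcal R,\ \rho\ge0,\ \rho+\sum_ev_ey_e=1\Big\}=\max_{z\in\mathcal R}\Pi(z).$$
The second equality is the substitution $y=\rho z$. Without constraints, this is the LP relaxation of the HWZ formulation with the assortment variables projected out, as their proof of Theorem 2 shows. Any assortment constraints are built into $\mathcal R$.

Let $\operatorname{gap}(\mathcal R)$ be the least $\gamma\ge1$ such that $Z_{\mathcal R}\le\gamma Z^*$ for all $v$ and $r$, or $\infty$ if there is none. Define $\operatorname{gap}_{\rm add}(\mathcal R)$ in the same way for additive revenues.

### 3.1. The Gap of an Arbitrary Relaxation

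**Theorem 2.** *For every hypergraph, feasible family $\mathcal X\ni\emptyset$, relaxation $\mathcal R$ and real $\gamma\ge1$, the following are equivalent.*

*(i) $\operatorname{gap}(\mathcal R)\le\gamma$.*

*(ii) For each $z\in\mathcal R$ there is $\bar z\in P$ with $z/\gamma\le\bar z\le z$.*

Taking $\gamma=1$ recovers the LP statement of HWZ together with its converse: the LP is exact for all data if and only if $\mathcal R=P$. The theorem also shows that a relaxation can give a valid integer formulation and yet no LP guarantee.

**Example 1.** Let the nonsingleton bundles be $\{1,3\}$ and $\{1,2,3\}$, and linearize the latter through $z_{12}$. The recursive McCormick inequalities admit the point with $z_{13}=0$ and all other coordinates $1/2$. Every $\bar z\in P$ has $\bar z_{123}\le\bar z_{13}$, so the gap is infinite.

### 3.2. General Multi-Purchase Patterns

Let $E_{N,d}$ consist of all nonempty bundles with at most $d$ products. Split $V$ into $g=\lceil N/q\rceil\ge d$ groups of size at most $q$. The relaxation $\mathcal R_q$ requires, for each union $U$ of $d$ groups, a probability distribution $\mu_U$ on the subsets of $U$ with
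$$z_e=\sum_{Y:\ e\subseteq Y\subseteq U}\mu_U(Y)\qquad\text{for all }e\in E_{N,d},\ e\subseteq U.\tag{Group}$$
This construction is optimal up to a constant factor.

**Theorem 3.** *Fix $d\ge2$. Let $N\ge2$, $E=E_{N,d}$ and $N^{2d}\le s\le2^N$. Over all relaxations of size at most $s$,*
$$\inf_{\mathcal R}\operatorname{gap}(\mathcal R)=\Theta\!\left(\Big(\frac N{\log s}\Big)^{d}\right),\qquad \inf_{\mathcal R}\operatorname{gap}_{\rm add}(\mathcal R)=\Theta\!\left(\Big(\frac N{\log s}\Big)^{d-1}\right),$$
*with constants depending only on $d$. Both orders are attained by $\mathcal R_q$ with $q=\lfloor(\log_2s)/(3d)\rfloor$.*

By projection, the upper bounds hold for every hypergraph of rank at most $d$. The lower bounds allow arbitrary auxiliary variables and real coefficients. Like the relaxations of HWZ, $\mathcal R$ may depend on the hypergraph but not on $v$ or $r$.

### 3.3. Pairwise Purchase Patterns

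In a *$\kappa$-category instance*, revenues are additive, the products come partitioned into $\kappa$ categories, and every nonsingleton bundle is a pair from two different categories. Let $Z_{\rm MC}$ be the perspective LP value for the McCormick relaxation
$$0\le z_i\le1,\qquad\max\{0,z_i+z_j-1\}\le z_{ij}\le\min\{z_i,z_j\}.$$

**Theorem 4.** *Fix $\kappa\ge2$ and let $\gamma_\kappa=\max\{(\kappa+2)/3,\kappa/2\}$. For $\kappa$-category instances:*

*(a) An assortment with $\Pi(S)\ge Z_{\rm MC}/\gamma_\kappa$ can be found in deterministic polynomial time.*

*(b) The supremum of $Z_{\rm MC}/Z^*$ is $\gamma_\kappa$.*

*(c) Approximation within any fixed factor below $\gamma_\kappa$ is NP-hard.*

The revenue fractions for two, three and four categories are thus $3/4$, $3/5$ and $1/2$. Part (c) uses the independent set gap proved in the recent preprint OpenAI (2026). Khot and Regev (2008) proved the same gap under the Unique Games Conjecture, so (c) also follows from that conjecture. No other result here uses the preprint.

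## 4. Conclusion

Bundle size and the pricing rule determine the worst-case difficulty of Logit-MP assortment optimization. The same exponents govern polynomial-time algorithms and perspective LPs of a given size. For cross-category pairs, the two limits agree down to the constant. We leave open whether the size–gap tradeoff extends to semidefinite relaxations, and what the exact thresholds are for category models with larger bundles.

---

# E-Companion: Proofs

## EC.1. Hardness Proof for Theorem 1

Like HWZ, we reduce from Maximum Independent Set. For each $\eta>0$, it is NP-hard to approximate within $n^{1-\eta}$ on $n$-vertex graphs (Zuckerman 2007). The algorithmic part of Theorem 1 is proved in Section EC.4.1.

**Proof.** Let $H$ have $n$ vertices and independence number $\iota$. Put $O=\emptyset$ if $m=d$, and $O=\{o\}$ for a new product $o$ if $m=d-1$. The products are $V(H)\cup O$.

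- Each edge of $H$ has attraction $n^m$ and revenue $0$.
- For each independent $m$-set $T$, the bundle $T\cup O$ has attraction $n^{-m}$ and revenue $n^m$.

All other attractions are zero. When $m=d-1$, these revenues are additive, with $r_o=n^m$ and all other prices zero.

The numerator of $\Pi(S)$ is at most $|S\setminus O|^m\le n^m$. Hence $\Pi(S)<1$ whenever $S$ contains an edge. Given $S$, output $S\setminus O$ if it is nonempty and independent, and a single vertex otherwise. The output size $t$ satisfies $t^m\ge\Pi(S)$.

If $\iota\ge m$, offering a maximum independent set together with $O$ gives
$$Z^*\ge\tfrac12\binom\iota m\ge\tfrac12(\iota/m)^m.$$
A $\gamma$-approximation therefore yields $t\ge\iota/(m(2\gamma)^{1/m})$. This bound is trivial when $\iota<m$. For $\gamma=N^{m-\epsilon}$ and large $n$, we have approximated $\iota$ within $n^{1-\epsilon/(2m)}$. ∎

## EC.2. A Rounding Criterion

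**Lemma EC.1.** *Let $\Pi(z)=1$ and $\alpha\in(0,1]$. Let $S$ be a random assortment, and put $\bar z_e=\Pr(e\subseteq S)$. If*
$$(r_e-\alpha)\bar z_e\ge\alpha(r_e-1)z_e\qquad\text{for all }e\in E,\tag{1}$$
*then some realization has $\Pi(S)\ge\alpha$. Inequality (1) always holds when $\alpha\le r_e\le1$.*

**Proof.** The equation $\Pi(z)=1$ says that $\sum_ev_e(r_e-1)z_e=1$. Multiplying (1) by $v_e$ and summing gives $\mathbb E\sum_{e\subseteq S}v_e(r_e-\alpha)\ge\alpha$. A realization with sum at least $\alpha$ has $\Pi(S)\ge\alpha$. When $\alpha\le r_e\le1$, the left side of (1) is nonnegative and the right side is nonpositive. ∎

## EC.3. Proof of Theorem 2

Assume (ii). For each $z\in\mathcal R$, comparing numerators and denominators gives $Z^*\ge\Pi(\bar z)\ge\Pi(z)/\gamma$. This proves (i).

Now suppose that (ii) fails, so the box $[z/\gamma,z]$ misses $P$ for some $z\in\mathcal R$. Strict separation gives a vector $c$, with positive and negative parts $c_+$ and $c_-$, and a number $\beta$ such that
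$$\max_{p\in P}c^\top p<\beta<c_+^\top z/\gamma-c_-^\top z.$$
Since $0\in P$, we have $\beta>0$ and may scale to $\beta=1$.

For $\theta>0$, set $v=c_-+\theta c_+$. Set $r_e=1/\theta$ if $c_e>0$, and $r_e=0$ otherwise. Then
$$\Pi(p)=\frac{c_+^\top p}{1+c_-^\top p+\theta c_+^\top p}.$$
The left separation inequality gives $Z^*\le1$. The right one gives $\Pi(z)>\gamma$ for small $\theta$. Thus (i) fails. ∎

## EC.4. Proof of Theorem 3

The range of $s$ forces $N\ge2d\log_2N$. Hence $N\ge16$, $N\ge8d$ and $s\ge2^{16}$.

### EC.4.1. Upper Bounds

The stated $q$ satisfies $q\ge2$ and $3d\le g=O(N/\log s)$. Each $U$ contributes at most $2^{dq}$ sign constraints and $2^{dq}$ equations. The size of $\mathcal R_q$ is therefore at most $3N^d2^{dq}\le3s^{5/6}\le s$.

**General revenues.** Given $z\in\mathcal R_q$, choose $U$ uniformly and offer $Y\sim\mu_U$. Then
$$\bar z_e=\Pr(e\subseteq U)\,z_e\in\Big[z_e\big/\tbinom gd,\ z_e\Big].$$
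Thus $\Pi(\bar z)\ge\Pi(z)/\binom gd$, and some realization does at least as well.

**Additive revenues.** We may assume $Z_{\mathcal R_q}>0$. Scale the prices so that an optimal $z$ has $\Pi(z)=1$. Put
$$\alpha=1\big/\tbinom g{d-1}\le1/d,\qquad L=\{i:r_i\ge\alpha\}.$$
Choose $d-1$ groups uniformly, and add one more by a fixed rule to obtain $U$. Draw $Y\sim\mu_U$ and offer $Y\cup L$. We check (1).

If $r_e<\alpha$, then $e\cap L=\emptyset$, so $\bar z_e\le z_e$. Hence $(r_e-\alpha)\bar z_e\ge(r_e-\alpha)z_e\ge\alpha(r_e-1)z_e$.

If $r_e>1$, then $e$ meets $L$, so $e'=e\setminus L$ has at most $d-1$ elements. It lies in $U$ with probability at least $\alpha$. By (Group), $z_{e'}\ge z_e$, where $z_\emptyset=1$. Thus $\bar z_e\ge\alpha z_e$, which implies (1).

Lemma EC.1 now gives $\operatorname{gap}_{\rm add}(\mathcal R_q)\le\binom g{d-1}$.

**The algorithm in Theorem 1.** Both roundings work for any $q$ with $g\ge d$. Take $q=\lceil\log_2N\rceil$ with $N$ large, and give absent bundles attraction zero. Every assortment used above is a subset of $d$ groups, possibly joined with all products above a price level. There are polynomially many such assortments, and we return the best one. ∎

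### EC.4.2. A Product Bound for Unique Disjointness

We use the hypercontractive inequality (Bonami 1970; O'Donnell 2014, Chapter 9). Let $\varphi$ be a real function on the subsets of a finite set, with the uniform measure. Put $\widehat\varphi(T)=\mathbb E_a[(-1)^{|T\setminus a|}\varphi(a)]$. Then, for $1\le p\le2$,
$$\sum_T(p-1)^{|T|}\widehat\varphi(T)^2\le(\mathbb E|\varphi|^p)^{2/p}.$$
Suppose $|\varphi|\le1$, $\mathbb E|\varphi|\le\mu$ and $k\ge1$. Taking $p=1+1/k$ gives
$$\sum_{|T|=j}\widehat\varphi(T)^2\le k^j\mu^{2k/(k+1)}\le4k^j\mu(\mu+2^{-k}).\tag{2}$$
The last step holds because $\mu^{(k-1)/(k+1)}$ is at most $4\mu$ when $\mu\ge2^{-k}$, and at most $4\cdot2^{-k}$ otherwise.

Fix integers $h,k\ge1$ and put $\lambda=2^{d+1}$. For $0\le m\le d$, let $X$ be the union of disjoint blocks $X_1,\dots,X_m$, each of size $2h-1$. An *$m$-system* is a finite family of functions $f_\ell,g_\ell:2^X\to[0,1]$ and weights $w_\ell\ge0$ such that $\sum_\ell w_\ell\le2^kh^{-d}$ and
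$$\sum_\ell w_\ell f_\ell(a)g_\ell(b)=1\quad\text{whenever }|a\cap b\cap X_c|\le1\text{ for all }c.\tag{3}$$

Independently in each block, draw a uniform partition $X_c=\{i_c\}\cup A_c\cup B_c$ with $|A_c|=|B_c|=h-1$. For $J\subseteq[m]$, write $i_J=\{i_c:c\in J\}$. Given $\ell$ and the partitions, define
$$F(J)=\mathbb E_af_\ell(a\cup i_J),\qquad G(J)=\mathbb E_bg_\ell(b\cup i_J),$$
where $a\subseteq\bigcup_cA_c$ and $b\subseteq\bigcup_cB_c$ are uniform. Let $\int$ denote the expectation over the partitions, followed by the $w_\ell$-weighted sum over $\ell$. By (3),
$$\int F(J)G(J')=1\qquad\text{for all }J,J'\subseteq[m].\tag{4}$$

Set
$$\bar F=2^{-m}\sum_JF(J),\qquad\widehat F=2^{-m}\sum_J(-1)^{m-|J|}F(J),\qquad\phi=\widehat F/\bar F\in[-1,1],$$
with $0/0=0$. Define $\bar G$, $\widehat G$ and $\psi=\widehat G/\bar G$ in the same way. Call $F$ *peaked at $W$* if $F(J)\le F(W)/\lambda$ for all $J\subsetneq W$. Call it *peaked* if it is peaked at $[m]$. The same terms apply to $G$.

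**Lemma EC.2.** *Every $m$-system satisfies*
$$\int\bar F\bar G\,\mathbf 1\{F\text{ or }G\text{ is peaked}\}=O\big((k/h)^m\big),$$
*with a constant depending only on $d$.*

**Proof.** Put $\delta=k/h$. We use induction on $m$. The case $m=0$ is (4), so let $m\ge1$. Steps 1–3 establish
$$\int\bar F\bar G\,\phi^2\,\mathbf 1\{G\text{ is not peaked}\}=O(\delta^m).\tag{5}$$

**Step 1: Locating a peak.** Let $W$ maximize $\lambda^{-|W|}G(W)$. Then $G$ is peaked at $W$, and $\bar G\le\lambda^mG(W)$. If $G$ is not peaked, then $W\ne[m]$. It therefore suffices to prove, for each fixed $W\subsetneq[m]$, that
$$\int\bar F\phi^2\,\Gamma_W=O(\delta^m),\qquad\text{where }\Gamma_W=G(W)\,\mathbf 1\{G\text{ is peaked at }W\}\le1.$$

**Step 2: The blocks outside $W$.** Let $K=[m]\setminus W$. Fix $\ell$, the partitions of the blocks in $W$, and the sets $B_c$ for $c\in K$. The elements $i_c$, $c\in K$, remain independent and uniform on the $h$-element sets $X_c\setminus B_c$.

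Neither $\Gamma_W$ nor $\bar F$ depends on these elements. Indeed, $\Gamma_W$ involves only the values $G(J)$ with $J\subseteq W$, and $\bar F$ is the mean of $f_\ell$ over the subsets of $X\setminus\bigcup_cB_c$.

Let $D=\bigcup_{c\in K}(X_c\setminus B_c)$. For $a'\subseteq D$, define
$$\varphi(a')=2^{-|W|}\sum_{J\subseteq W}(-1)^{|W\setminus J|}\,\mathbb E_af_\ell(a\cup i_J\cup a'),$$
where $a\subseteq\bigcup_{c\in W}A_c$ is uniform. Then $|\varphi|\le1$, $\mathbb E|\varphi|\le\bar F$ and $\widehat F=\widehat\varphi(i_K)$.

The set $i_K$ is uniform over $h^{|K|}$ sets of size $|K|$. By (2), the conditional mean of $\bar F\phi^2=\widehat F^2/\bar F$ is at most $4\delta^{|K|}(\bar F+2^{-k})$. Using $\sum_\ell w_\ell\le2^kh^{-d}$, we obtain
$$\int\bar F\phi^2\,\Gamma_W\le4\delta^{|K|}\Big(\int\bar F\,\Gamma_W+h^{-d}\Big).\tag{6}$$

**Step 3: The blocks in $W$.** Now fix only the sets $B_c$ for $c\in K$. On the blocks in $W$, define
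$$f'_\ell(a)=\mathbb E_{a'}f_\ell(a\cup a'),\qquad g'_\ell(b)=\mathbb E_{b'}g_\ell(b\cup b'),$$
where $a'\subseteq D$ and $b'\subseteq\bigcup_{c\in K}B_c$ are uniform. Since $a'\cap b'=\emptyset$, these functions form a $|W|$-system with the same weights.

In this system, $\bar F'=\bar F$ and $G'(J)=G(J)$ for $J\subseteq W$. Hence
$$\Gamma_W\le2^{|W|}\,\bar G'\,\mathbf 1\{G'\text{ is peaked}\}.$$
The induction hypothesis, averaged over the fixed sets, gives $\int\bar F\,\Gamma_W=O(\delta^{|W|})$. Also $h^{-d}\le\delta^{|W|}$. Substituting into (6) proves (5).

**Step 4: Cancellation.** Let
$$Q=\phi^2\,\mathbf 1\{G\text{ is not peaked}\}+\psi^2\,\mathbf 1\{F\text{ is not peaked}\}.$$
By (5) and symmetry, $\int\bar F\bar G\,Q=O(\delta^m)$. By (4) and $m\ge1$,
$$\int\bar F\bar G\,\phi\psi=\int\widehat F\widehat G=0.$$

Suppose $\bar F\bar G>0$. If $F$ is peaked, its values at proper subsets of $[m]$ sum to at most $F([m])/2$, so $\phi\ge1/3$. Likewise, $\psi\ge1/3$ if $G$ is peaked. We claim that
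$$\mathbf 1\{F\text{ or }G\text{ is peaked}\}\le9\phi\psi+90Q.$$

- If both are peaked, then $9\phi\psi\ge1$.
- If exactly one is peaked, then $Q\ge1/9$ and $\phi\psi\ge-1$.
- If neither is peaked, then $Q=\phi^2+\psi^2\ge|\phi\psi|$.

Multiplying the claim by $\bar F\bar G$ and integrating completes the induction. ∎

### EC.4.3. Lower Bounds

Take $m=d$ for general revenues and $m=d-1$ for additive revenues. Let $\mathcal R$ have size at most $s$ and a finite gap $\gamma$ of the corresponding kind.

Put $h=\lfloor N/(2d)\rfloor$ and $n=2h-1$. Choose disjoint blocks $X_1,\dots,X_m\subseteq V$ of size $n$, with union $X$. Let $O=\emptyset$ if $m=d$, and $O=\{o\}$ for a product $o\notin X$ otherwise. A *transversal* is a set consisting of one element from each block.

For $a\subseteq X$, let $\mathcal T(a)$ be the transversals contained in $a$. Let $\mathcal C(a)$ be the pairs in $a$ that lie within one block. For $\theta>0$, define an instance as follows.

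- Each bundle $T\cup O$ with $T\in\mathcal T(a)$ has attraction $\theta$ and revenue $1/\theta$.
- Each pair in $\mathcal C(a)$ has attraction $n^m$ and revenue $0$.

All other attractions are zero. When $m=d-1$, the revenues are additive, with $r_o=1/\theta$ and all other prices zero.

An assortment containing a pair of $\mathcal C(a)$ earns at most $n^m/(1+n^m)$. Any other assortment contains at most one member of $\mathcal T(a)$. Hence $Z^*\le1$, and so $\Pi\le\gamma$ on $\mathcal R$. Letting $\theta\to0$ shows that
$$\sigma_a(z):=1+n^m\sum_{e\in\mathcal C(a)}z_e-\frac1\gamma\sum_{T\in\mathcal T(a)}z_{T\cup O}\ge0\qquad\text{on }\mathcal R.$$

By Farkas' lemma, $\sigma_a$ is a nonnegative combination of the constant $1$ and the slacks of the inequalities describing $\mathcal R$. For each $b\subseteq X$, fix feasible auxiliary variables for $z(b\cup O)$ and evaluate this identity there. With $t_c=|a\cap b\cap X_c|$, we get
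$$1+n^m\sum_c\binom{t_c}2-\frac1\gamma\prod_ct_c=\sum_{\ell=0}^sw_\ell f_\ell(a)g_\ell(b),\tag{7}$$
where all factors are nonnegative. Discard zero terms and normalize so that $\max f_\ell=\max g_\ell=1$. The left side never exceeds $N^{d+3}$, so $w_\ell\le N^{d+3}$.

For each transversal $T$, add the term $\gamma^{-1}\mathbf 1\{T\subseteq a\}\mathbf 1\{T\subseteq b\}$ to the right side of (7). The added terms sum to $\gamma^{-1}\prod_ct_c$, so the enlarged family satisfies (3). Its total weight is at most $(s+2)N^{d+3}$. It is therefore an $m$-system with
$$k=\big\lceil\log_2\big((s+2)N^{2d+3}\big)\big\rceil=O(\log s).$$

For every choice of partitions, the added term with $T=i_{[m]}$ has $F(J)=G(J)=\mathbf 1\{J=[m]\}$. This term is peaked and has $\bar F\bar G=4^{-m}$. Lemma EC.2 gives $4^{-m}/\gamma=O((k/h)^m)$. Hence $\gamma=\Omega((N/\log s)^m)$. ∎

## EC.5. Proof of Theorem 4

### EC.5.1. Rounding: Part (a)

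Let $\alpha=1/\gamma_\kappa$. Thus $\alpha=3/4$ for $\kappa=2$, $\alpha=3/5$ for $\kappa=3$, and $\alpha=2/\kappa$ for $\kappa\ge4$. We may assume $Z_{\rm MC}>0$ and scale the prices so that $Z_{\rm MC}=1$.

Compute a vertex $z$ of the McCormick polytope that maximizes $\sum_ev_e(r_e-1)z_e$. The maximum is $1$, so $\Pi(z)=1$. All vertices of this polytope have coordinates in $\{0,\frac12,1\}$ (Padberg 1989, Theorem 7). Call product $i$ *fractional* if $z_i=\frac12$. For a pair $e$ of fractional products with $r_e<1$, setting $z_e=0$ preserves feasibility and optimality, and we do so.

**The thresholds.** Offer every product with $z_i=1$ and none with $z_i=0$. Offer a fractional product $i$ of category $c$ exactly when $r_i\ge t_c$, for a random vector $(t_1,\dots,t_\kappa)$ defined as follows.

For each $c$, put mass $\alpha/2$ on the vector with $t_c=0$ and all other entries $\alpha$. For $\kappa\ge4$, this uses all the mass. For $\kappa=3$, put the remaining $1/10$ on $(\frac3{10},\frac3{10},\frac3{10})$. For $\kappa=2$, spread the remaining $1/4$ over the vectors $(t,\frac34-t)$ with density
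$$\frac3{32\max\{t,\frac34-t\}^2},\qquad0<t<\tfrac34.\tag{8}$$
In all cases, $0\le t_c\le\alpha$, and $t_c+t_{c'}\ge\alpha$ for $c\ne c'$.

Define
$$\omega(p)=\frac{\alpha(p-1)}{2(p-\alpha)}.$$
On $[0,\alpha)$, this function increases from $\omega(0)=\frac12$. On $(\alpha,\infty)$, it increases and stays below $\alpha/2$. We prove two estimates:
$$\Pr(t_c\le p)\le\omega(p)\quad\text{for }0\le p<\alpha,\tag{9}$$
$$\Pr(t_c\le p,\ t_{c'}\le p')\ge\omega(p+p')\quad\text{for }c\ne c',\ \ p,p'<\alpha,\ \ p+p'>1.\tag{10}$$

**Case $\kappa\ge4$.** The probability in (9) is $\alpha/2\le\frac12$. Estimate (10) is vacuous, because $2\alpha\le1$.

**Case $\kappa=3$.** The probability in (9) is at most $\frac25$. In (10), both $p$ and $p'$ exceed $\frac25$. The probability is therefore at least $\frac1{10}=\omega(\frac65)\ge\omega(p+p')$.

**Case $\kappa=2$.** The probability in (9) is at most $\frac12$ for $p\le\frac38$. Otherwise it is at most $\frac58=\omega(\frac38)\le\omega(p)$.

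For (10), let $u=p+p'-\frac34\in(\frac14,\frac34)$. Then
$$\omega(p+p')=\chi(u),\qquad\text{where }\chi(u)=\frac38-\frac3{32u}.$$
The event in (10) includes an interval of values of $t$ that has length $u$ and lies in $(0,\frac34)$. The density (8) is symmetric and unimodal, so this interval has at least the mass of $(0,u)$.

For $u\ge\frac38$, integration shows that this mass equals $\chi(u)$. For $u<\frac38$, it equals $\frac14-\chi(\frac34-u)$. This is at least $\chi(u)$, because $\chi$ is concave and $\chi(\frac38)=\frac18$.

**Checking (1).** If $e$ contains a product with $z_i=0$, both sides vanish. If all its products have $z_i=1$, then (1) reads $r_e\ge\alpha r_e$. Otherwise, $e$ contains a fractional product and $z_e\le\frac12$. Two ranges of $r_e$ remain.

- *Suppose $r_e>1$.* It suffices to show $\bar z_e\ge\omega(r_e)$. If $e$ has two fractional products priced below $\alpha$, this is (10). Otherwise $\bar z_e\ge\alpha/2>\omega(r_e)$, since fractional products priced at least $\alpha$ are always offered.
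- *Suppose $r_e<\alpha$.* If $e$ has two fractional products, then $t_c+t_{c'}\ge\alpha$ gives $\bar z_e=0=z_e$. If it has one, in category $c$, then $z_e=\frac12$ and (1) reads $\bar z_e\le\omega(r_e)$. This follows from $\bar z_e\le\Pr(t_c\le r_e)$ and (9).

Lemma EC.1 gives a realization with revenue at least $\alpha$. The thresholds produce only $O(N+\kappa)$ distinct assortments, so we evaluate all of them. ∎

### EC.5.2. Gap and Hardness: Parts (b) and (c)

Let $H$ be a graph with $n$ vertices and independence number $xn$. For each vertex $u$ and each type $j\in\{0,\dots,\kappa\}$, create a *reward pair* $e_{j,u}$ of two new products.

- For $j=0$, the products lie in categories 1 and 2, and both have price $1$. The pair has attraction $1/n$.
- For $j\ge1$, one product lies in category $j$ and has price $0$. The other lies in a different category and has price $n$. The pair has attraction $1/n^2$.

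For each ordered pair $(u,u')$ of adjacent vertices and each $j<j'$, create a *blocking pair* of attraction $n$. It joins the zero-price product of $e_{j',u'}$ to a product of $e_{j,u}$ that has price at most $1$ and lies outside category $j'$. Such a product always exists. Singletons have attraction zero. This is a $\kappa$-category instance.

**Upper bound on $Z^*$.** Given $S$, let $I_j=\{u:e_{j,u}\subseteq S\}$. The quantity $v_e(r_e-1)$ is at most $1/n$ for a reward pair and at most $0$ for a blocking pair. Therefore
$$\Pi(S)-1\le\frac{\frac1n\sum_j|I_j|-1}{1+\sum_{e\subseteq S}v_e}.$$
If $S$ contains a blocking pair, the right side is at most $\kappa/n\le\kappa x$.

Otherwise, let $D$ be the set of vertices that lie in at least two of the sets $I_j$. Two adjacent vertices of $D$ would have offered reward pairs of different types, and this would activate a blocking pair. So $D$ is independent, and $\sum_j|I_j|\le n+\kappa|D|\le n+\kappa xn$. In both cases,
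$$Z^*\le1+\kappa x.\tag{11}$$

**Lower bound on $Z^*$.** Offer all reward pairs of a maximum independent set, either with or without those of type 0. No blocking pair is active, so
$$Z^*\ge\Phi_n(x):=\max\Big\{\frac{(\kappa+2)x}{1+x+\kappa x/n},\ \frac{\kappa x}{1+\kappa x/n}\Big\}.\tag{12}$$
The function $\Phi_n$ is increasing, and $\Phi_n(x)\to\gamma_\kappa$ as $x\to\frac12$ and $n\to\infty$.

**Part (b).** Let $H$ be complete, so that (11) gives $Z^*\le1+\kappa/n$. Assign $\frac12$ to all products and reward pairs, and $0$ to all blocking pairs. This point satisfies the McCormick inequalities. It still does when the type-0 products and pairs are set to zero. The two points give $Z_{\rm MC}\ge\Phi_n(\frac12)$. Letting $n\to\infty$ and using part (a) proves (b).

**Part (c).** We use the following result (OpenAI 2026, Theorem 1.1). For every fixed $\eta>0$, it is NP-hard to distinguish graphs with $x>\frac12-\eta$ from graphs with $x<\eta$.

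Taking disjoint copies makes $n$ exceed any given constant without changing $x$. By (11) and (12), it is then NP-hard to distinguish $Z^*\ge\Phi_n(\frac12-\eta)$ from $Z^*\le1+\kappa\eta$. For small $\eta$ and large $n$, the ratio of these bounds exceeds any fixed number below $\gamma_\kappa$. ∎
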